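# On Monotone and Convex Estimators of Nested Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $T$ samples and nesting depth $D$, nested Monte Carlo (NMC) has mean squared error $O(T^{-1/(D+1)})$ for Lipschitz mappings and $O(T^{-2/(D+2)})$ for smooth ones. Multilevel methods remove the depth from these exponents, but unlike NMC they do not preserve monotonicity or convexity in the integrands. We prove worst-case lower bounds for estimators that preserve these properties for every random seed. For optimal stopping with bounded rewards, no monotone estimator that fixes its sample points in advance improves on the first rate. For explicit hinge mappings, sharp or smoothed, no estimator that is convex on the space of bounded innermost integrands improves on the first or second rate respectively, even if it samples adaptively. Both bounds hold at every depth and lose no logarithmic factors. The first fails without its restriction on sampling: for bounded problems with nondecreasing 1-Lipschitz mappings, we construct an adaptive monotone estimator with root mean squared error $\varepsilon$ and cost $O(\varepsilon^{-2-\kappa})$, for any fixed $D$ and $\kappa>0$.

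## 1 Introduction

Repeatedly nested expectations arise whenever a decision depends on the expected outcome of later decisions. Nested Monte Carlo (NMC) estimates them by replacing each expectation with a sample average. Rainforth et al. (2018) analyzed this scheme at arbitrary depth $D$. Their rates correspond to a cost of $O(\varepsilon^{-2(D+1)})$ for root mean squared error $\varepsilon$ when the mappings between levels are Lipschitz, and $O(\varepsilon^{-(D+2)})$ when they are smooth.

Much faster methods are now known. Multilevel estimators achieve cost $\varepsilon^{-2}$, up to logarithms, at every fixed depth (Syed and Wang, 2023; Şen et al., 2026). This suggests that the depth-dependent exponents reflect only the simplicity of NMC.

However, NMC has properties that the faster methods lack. When the mappings are nondecreasing, raising an integrand never lowers the NMC estimate. When they are also convex, the estimate is a convex function of the innermost integrand. Both statements hold for every random seed. Thus NMC never prices a better contract below a worse one, and it turns convex problems into convex problems. Multilevel estimators subtract one estimate from another and offer neither guarantee.

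We show that both NMC exponents are exactly the price of these guarantees. Our lower bounds assume nothing about the formula an estimator uses. They cover irregular and random trees, quasi-Monte Carlo points, shared samples and arbitrary post-processing, provided that the stated property is kept. We also show that adaptive sampling removes the barrier for monotonicity, though not for convexity. For fixed $D$, the worst-case costs are as follows.

| Estimators | Problems | Cost | Source |
|---|---|---|---|
| Non-adaptive | Lipschitz mappings | $O(\varepsilon^{-2}\log^{2D}(1/\varepsilon))$ | Şen et al. (2026) |
| Monotone, non-adaptive | Bounded optimal stopping | $\Theta(\varepsilon^{-2(D+1)})$ | Theorem 1 |
| Convex | Fixed hinges | $\Theta(\varepsilon^{-2(D+1)})$ | Theorem 2 |
| Convex | Fixed smoothed hinges | $\Theta(\varepsilon^{-(D+2)})$ | Theorem 2 |
| Monotone, adaptive | Bounded, nondecreasing, 1-Lipschitz | $O(\varepsilon^{-2-\kappa})$, any $\kappa>0$ | Theorem 3 |

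### 1.1 Related Work

The closest lower bounds concern one particular method. Shapiro (2006) bounded the cost of sample average approximation, the analogue of NMC in multistage stochastic programming, and Reaiche (2016) proved a comparable lower bound for that method. For unrestricted estimators with a single nesting, Nguyen (2027) proves lower bounds that exceed $\varepsilon^{-2}$ by slowly growing factors and that separate adaptive from preassigned sampling. We know of no earlier bound with a depth-dependent exponent for all estimators having a given shape property.

Our results resemble the classical order barriers for monotone difference schemes (Godunov, 1959) and positive linear operators (Korovkin, 1960), although our estimators may be non-linear. The proofs combine Le Cam's two-point method with stochastic and convex orderings (Strassen, 1965). One step is the argument of Chapman and Robbins (1951).

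Our adaptive estimator uses the iterated median, or remedian, of Rousseeuw and Bassett (1990). Its analysis draws on amplification by monotone formulae (Valiant, 1984), and its evaluation resembles game-tree pruning (Knuth and Moore, 1975). Refining only those inner estimates that lie near a decision boundary is an idea of Broadie et al. (2011) and Giles and Haji-Ali (2019).

## 2 Problem Formulation

Fix $D\ge1$ and let $y^{(0)},\dots,y^{(D)}$ be independent and uniform on $[0,1)$. Other conditional distributions can be accommodated by absorbing their samplers into the integrands. In the notation of Rainforth et al. (2018), set

$$\gamma_D(y^{(0:D-1)})=\mathbb E\big[f_D(y^{(0:D)})\,\big|\,y^{(0:D-1)}\big],$$
$$\gamma_k(y^{(0:k-1)})=\mathbb E\big[f_k\big(y^{(0:k)},\gamma_{k+1}(y^{(0:k)})\big)\,\big|\,y^{(0:k-1)}\big],\qquad 0\le k<D.$$

The target is $\gamma_0$. All functions and estimators are measurable. We use three classes of problems.

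- **Lipschitz problems, $\mathcal L$.** Here $|f_D|\le1$. For $k<D$, each $f_k(y^{(0:k)},\cdot)$ is nondecreasing and 1-Lipschitz, and maps $[-1,1]$ into itself.
- **Stopping problems, $\mathcal S\subset\mathcal L$.** Here $f_k(y^{(0:k)},\gamma)=\max\{r_k(y^{(0:k)}),\gamma\}$, and the rewards $r_0,\dots,r_{D-1},f_D$ take values in $[0,1]$.
- **Hinge problems, $\mathcal H_w\subset\mathcal L$, for $0\le w\le1/(40D)$.** Only $f_D$ is unknown. The other mappings are
$$f_k(\gamma)=t_k+\psi_w(\gamma-t_k),\qquad t_k=\frac{D+1-k}{4D}.$$
Here $\psi_0(x)=\max\{0,x\}$, and $\psi_w(x)=w\psi(x/w)$ for $w>0$. The function $\psi$ is a fixed $C^\infty$ function with $0\le\psi''\le1$ that equals $\psi_0$ outside $(-1,1)$.

An *estimator* draws a seed $\omega$, evaluates the $f_k$ at finitely many points chosen in sequence, and returns $\hat I(f;\omega)$. Its *error* on a class is the supremum of its root mean squared error. Its *cost* is the supremum of its expected number of evaluations. We call it

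- *non-adaptive* if the set $\mathcal E$ of points at which it evaluates $f_D$ depends only on $\omega$;
- *monotone* if $\hat I(f;\omega)\le\hat I(f';\omega)$ for every $\omega$, whenever $f,f'$ are in the class and $f_k\le f'_k$ pointwise for all $k$;
- *convex* if, with the outer mappings fixed, it accepts every bounded $f_D$ and $f_D\mapsto\hat I(f;\omega)$ is convex for every $\omega$.

NMC draws $N_0$ values of $y^{(0)}$, then $N_1$ values of $y^{(1)}$ for each of these, and so on, and averages recursively. It is non-adaptive and monotone on $\mathcal L$, and it is convex for the hinge mappings. With $N_1=\dots=N_D=M$, its estimate $I_0$ satisfies

$$\mathbb E[(I_0-\gamma_0)^2]\le\frac1{N_0}+\min\Big\{\frac{D}{\sqrt M},\ \frac{CD^3}{2M}\Big\}^2\tag{1}$$

on $\mathcal L$, where $C\le\infty$ bounds the second derivatives of the mappings. This is a non-asymptotic form of the rates in Theorem 3 of Rainforth et al. (2018). We verify it in Appendix A.

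## 3 Limits on the Convergence of Nested Estimators

We begin with the intuition. A multilevel estimator gives each node of its sample tree many cheaply explored children and a few thoroughly explored ones. Such a tree holds enough information to estimate $\gamma_0$, so we cannot argue that two problems are statistically indistinguishable.

Instead, we construct two problems whose samples are *in the wrong order*. The first has the larger value. Yet the samples can be coupled so that each observed reward of the first is at most the corresponding reward of the second. A monotone estimator must then rank the problems incorrectly, however well it can tell them apart.

Such a coupling exists unless the sample contains a complete NMC tree. Say that $\mathcal E$ *contains an $m$-tree* if one can choose more than $m$ values of $y^{(0)}$, for each of them more than $m$ values of $y^{(1)}$, and so on through $y^{(D)}$, with all the resulting paths in $\mathcal E$.

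**Theorem 1.** *Let a monotone, non-adaptive estimator have error at most $\varepsilon$ on $\mathcal S$, and suppose that*
$$m:=(1536\,D^{5/2}\varepsilon)^{-2}\ge1.$$
*Then $\mathcal E$ contains an $m$-tree with probability at least $1/2$. In particular, the cost is at least $m^{D+1}/2$. This remains true if the output may use all of $r_0,\dots,r_{D-1}$ at no cost.*

*Proof.* See Appendix B. ∎

At cost $T\ge1$, the worst-case mean squared error is therefore at least $cD^{-5}T^{-1/(D+1)}$, for an absolute constant $c>0$. By (1), NMC attains this rate.

### 3.1 Convex Estimators and Smooth Mappings

The faster rate of NMC for smooth mappings is explained by convexity. Jensen's inequality implies that adding centered noise to the samples cannot lower the mean of a convex estimator. Noise that averages out before a mapping is applied leaves $\gamma_0$ unchanged. We arrange for such noise to produce a bias that passes through every level, unless the sample branches widely at all levels simultaneously.

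**Theorem 2.** *There are $c_D,\varepsilon_D>0$ with the following property. For $0\le w\le1/(40D)$ and $0<\varepsilon\le\varepsilon_D$, every convex estimator, adaptive or not, with error at most $\varepsilon$ on $\mathcal H_w$ has cost at least*
$$c_D\,\varepsilon^{-D-2}(\varepsilon+w)^{-D}.$$
*The same holds for non-adaptive estimators that are convex only on $\{f_D:|f_D|\le1\}$.*

*Proof.* See Appendix C. ∎

Taking $C=1/w$ in (1) shows that NMC matches this bound up to a factor depending only on $D$. The optimal mean squared error is thus of order $T^{-1/(D+1)}$ when $w=0$, and of order $T^{-2/(D+2)}$ for fixed $w>0$. The transition occurs at $\varepsilon\approx w$. The estimator need not be monotone.

### 3.2 Adaptive Monotone Estimators

One might expect Theorem 1 to extend to adaptive estimators as well. It does not.

**Theorem 3.** *For all $D\ge1$, $\kappa>0$ and $0<\varepsilon<1/2$, there is a monotone adaptive estimator with error at most $\varepsilon$ on $\mathcal L$ and cost at most $C_{D,\kappa}\,\varepsilon^{-2-\kappa}$.*

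*Proof.* See Appendix D. ∎

The exponent is nearly optimal, since a single bounded mean already costs order $\varepsilon^{-2}$. The construction adds uniform noise to each sample, which turns a mean into a median, and then takes medians of medians. This defines a monotone function of a very large sample tree. To compute a median exactly, most of its inputs need only be known roughly, so most of the tree is never evaluated.

## 4 Special Cases

With a single nesting, the convexity barrier applies to every non-affine convex Lipschitz mapping.

**Theorem 4.** *Let $D=1$, and let $f_0(\gamma)$ be a fixed convex Lipschitz function on a compact interval $J$ that is not affine. Consider all integrands $f_1$ with values in $J$. There is $c>0$ such that, for all small $\varepsilon$, every non-adaptive estimator that is convex on this set and has error at most $\varepsilon$ on it has cost at least $c\,\varepsilon^{-3}$.*

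*Proof.* See Appendix E. ∎

This separates two cases in which Rainforth et al. (2018) recover the standard Monte Carlo rate. For linear $f_0$, their reformulation is a linear estimator and nothing is lost. For $f_0(\gamma)=\gamma^2$, they multiply two independent inner samples, and this product is not convex. Theorem 4 shows that no non-adaptive convex substitute improves on the $T^{-2/3}$ rate of NMC.

## 5 Applications

### 5.1 Option Pricing

On $\mathcal S$, NMC is the upward-biased random tree estimator of Broadie and Glasserman (1997). Suppose that a non-adaptive pricing method has a better worst-case rate on $\mathcal S$. By Theorem 1, there are then a seed and two contracts such that one pays at least as much in every scenario but receives the strictly lower price. Theorem 3 shows that adaptive sampling can exclude such inversions at almost no loss in rate.

### 5.2 Convex and Variational Objectives

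If $f_D$ depends affinely on a parameter and the outer mappings are convex and nondecreasing, then $\gamma_0$ is convex in that parameter. A black-box estimator preserves this for every affine family exactly when it is convex in our sense. Theorem 2 therefore limits every general-purpose construction of convex sample objectives from function evaluations.

Similarly, the objective of Burda et al. (2016) is concave in the importance weights. Consider estimating the mean log evidence over a population, with weights in a fixed non-degenerate compact interval of $(0,\infty)$. Theorem 4 with $f_0=-\log$ shows that no non-adaptive concave objective has worst-case mean squared error $o(T^{-2/3})$.

## 6 Conclusions

The Lipschitz rate of NMC is optimal among monotone non-adaptive estimators, and both of its rates are optimal among convex estimators. Monotonicity alone is compatible with nearly the standard Monte Carlo rate.

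These are worst-case statements, and the hard integrands depend on $\varepsilon$. They do not exclude gains from smoothness in $y$, from Markov structure, or from requiring convexity only in a particular parameter. We have not optimized the constants and make no claim that the estimator of Theorem 3 is practical.

## Appendix A. Preliminaries

**Verification of (1).** Let $e_k$ and $b_k$ be the suprema, over histories, of the root mean squared error and absolute bias of NMC at level $k$. Minkowski's inequality gives $e_D\le N_D^{-1/2}$ and $e_k\le N_k^{-1/2}+e_{k+1}$. Hence $e_k\le D/\sqrt M$ for $k\ge1$, and $b_0\le e_1$. Taylor's theorem gives $b_k\le b_{k+1}+Ce_{k+1}^2/2$, with $b_D=0$. Finally, $\operatorname{Var}I_0\le1/N_0$. This proves (1), for any conditional distributions of the $y^{(k)}$.

**Random problems.** Take the $N$-ary tree with root at level $-1$ and leaves at level $D$. Identify its level-$k$ nodes with the grid cubes of side $1/N$ in $[0,1)^{k+1}$.

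A *model* assigns random states to the nodes, with children drawn independently from a distribution determined by their parent's state. Each state determines the reward, if any, on the corresponding cube. This produces a random problem.

The model also has a value of its own: the nested expectation along a single path of states, given the root state. The exact $\gamma_0$ of the random problem is the NMC estimate of that value with all $N_k=N$. By (1),

$$\|\gamma_0-\text{value of the model}\|_2\to0\quad\text{as }N\to\infty.\tag{2}$$

**Full and thin nodes.** Fix $m\ge1$ and a finite set $\mathcal E$. A leaf is *full* if its cube meets $\mathcal E$. Any other node is *full* if it has more than $m$ full children. All remaining nodes are *thin*.

A full node at level 0 has at least $m^D$ full leaves below it. Once $N$ is large enough to separate the distinct coordinates occurring in $\mathcal E$, the root is full exactly when $\mathcal E$ contains an $m$-tree.

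## Appendix B. Proof of Theorem 1 – Monotone Estimators

Put $\sigma=m^{-1/2}$, $n=64D^2$, $\tau=8D$ and $h=\sigma/n$. Define random drifts

$$a=\begin{cases}-2\sigma&\text{with probability }p=\tau/n,\\0&\text{otherwise,}\end{cases}\qquad a'=\begin{cases}2\sigma&\text{with probability }p'=1/(\tau n),\\0&\text{otherwise.}\end{cases}$$

Thus $p=1/(8D)$ and $\mathbb Ea'=h/(4D)$.

**Lemma 1.** *Let $Z$ and $Z'$ be standard normal and independent of $a$ and $a'$ respectively. The pairs $(a,Z)$ and $(a',Z')$ can be coupled so that $h+a+\sigma Z\le a'+\sigma Z'$ almost surely.*

*Proof.* By scaling, take $\sigma=1$. For $0\le d\le1$, the normal density satisfies
$$\varphi(x)=e^{d^2/2}\sqrt{\varphi(x-d)\varphi(x+d)}\le\tau\varphi(x-d)+\tau^{-1}\varphi(x+d).$$
Fix $t$ and let $u(s)=\mathbb P(s+Z>t)$, so that $u'(s)=\varphi(s-t)$. Take $x=s-t$ and $d=ih$, integrate over $s\in[0,h]$, and average over $i=1,\dots,n$. This gives
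$$u(h)-u(0)\le p\,[u(0)-u(-1)]+p'\,[u(2)-u(0)].$$
Since $u$ is increasing and $h-2\le-1$,
$$(1-p)u(h)+p\,u(h-2)\le(1-p')u(0)+p'u(2).$$
As $t$ is arbitrary, the two sums are stochastically ordered. Couple them by quantiles, and draw each pair from its conditional distribution given its sum. ∎

**The two models.** In the first model, each non-leaf node $v$ draws a copy $a_v$ of $a$, and each non-root node $c$ draws $\xi_c\sim\mathcal N(0,1)$, all independently. Set $X_{\rm root}=0$ and
$$X_c=X_v+a_v+\xi_c\quad\text{for each child }c\text{ of }v.$$
The state of $v$ is $(X_v,a_v)$. The reward at level $k<D$ is $\Phi(X_v/\sqrt{D-k})$, where $\Phi$ is the normal distribution function. The reward at a leaf is $\mathbb 1\{X_v+h>0\}$.

The second model, written with primes, uses drifts $a'$ and leaf rewards $\mathbb 1\{X'_v>0\}$. It is otherwise identical. Both models produce problems in $\mathcal S$.

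**Their values.** Condition on the root drift being zero. In the first model, consider stopping at the first node with nonzero drift, or at level $D$ if there is none. Stopping early has conditional expected reward $1/2$, by symmetry. Since $h\le1/64$ and $(1-p)^D\ge7/8$, the value is at least
$$\frac12+(1-p)^D\Big[\Phi\Big(\frac h{\sqrt{D+1}}\Big)-\frac12\Big]\ge\frac12+\frac78\cdot\frac{0.99\,h}{\sqrt{2\pi(D+1)}}.$$
In the second model the drifts are nonnegative, so the rewards along a path form a submartingale. Waiting until level $D$ is therefore optimal, and the value is
$$\mathbb E\,\Phi\Big(\frac{a'_0+\dots+a'_{D-1}}{\sqrt{D+1}}\Big)\le\frac12+\frac{h/4}{\sqrt{2\pi(D+1)}}.$$
The first value exceeds the second by strictly more than $h/(6\sqrt D)=4\varepsilon$.

**The coupling.** Fix a seed, and hence the full and thin nodes. We couple the blocks $(a_v,(\xi_c)_c)$ and $(a'_v,(\xi'_c)_c)$ independently for each non-leaf $v$, where $c$ ranges over its children.

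If $v$ is full, take $\xi'_c=\xi_c$ for all its children. If $v$ is thin, do so for its thin children. For its $j\le m$ full children, take
$$\xi_c=\sigma Z+\zeta_c,\qquad\xi'_c=\sigma Z'+\zeta_c.$$
Here $(a_v,Z)$ and $(a'_v,Z')$ are coupled by Lemma 1, and $\zeta\sim\mathcal N(0,I_j-\sigma^2\mathbf 1\mathbf 1^\top)$ is independent of them. This covariance is valid because $j\sigma^2\le1$. Both models have their prescribed distributions for every seed, so each is independent of the seed.

Since $a_v\le0\le a'_v$, the difference $X'-X$ never decreases along a path. It increases by at least $h$ on every edge from a thin node to a full one.

Suppose the root is thin. Then $X'_v\ge X_v$ everywhere, and $X'_v\ge X_v+h$ at every full leaf. Hence $r_k\le r'_k$ everywhere and $f_D\le f'_D$ on $\mathcal E$. Replacing $f_D$ by $\min\{f_D,f'_D\}$ does not change the output, so monotonicity gives $\hat I(f;\omega)\le\hat I(f';\omega)$.

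**Conclusion.** For each seed, both root drifts vanish with probability at least $1-p-p'\ge5/6$. By (2), we then have $\gamma_0-\gamma'_0\ge4\varepsilon$, outside an event of probability $o(1)$ as $N\to\infty$. If the root is also thin, the two squared errors sum to at least $8\varepsilon^2$. Thus
$$2\varepsilon^2\ge8\varepsilon^2\Big(\frac56\,\mathbb P(\text{the root is thin})-o(1)\Big).$$
Letting $N\to\infty$, the probability that $\mathcal E$ contains no $m$-tree is at most $3/10$. ∎

## Appendix C. Proof of Theorem 2 – Convex Estimators

### C.1 Adaptivity Does Not Help

Fix a seed and write $F(z)$ for the output on $f_D=z$. Let $\mathcal E$ be the set evaluated when $z=0$. If a bounded $u$ vanishes on $\mathcal E$, then $F(u/s)=F(0)$ for all $s>0$. For $0<s<1$, convexity gives
$$F(z+u)\le(1-s)F\big(z/(1-s)\big)+sF(0).$$
A finite convex function is continuous along lines, so letting $s\to0$ gives $F(z+u)\le F(z)$. Applying this to $z+u$ and $-u$ gives equality.

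Thus $F$ depends only on the values on $\mathcal E$, whose expected size is at most the cost. It remains to treat non-adaptive estimators that are convex on the class.

### C.2 Reduction to an Ordering of Models

We describe models recursively. A level-$D$ *type* is a number, namely the value of $f_D$ at a leaf. A level-$k$ *law* is a finitely supported distribution on level-$k$ types. For a level-$(k+1)$ law $P$, let $[P]$ be the level-$k$ type whose children are drawn independently from $P$. We also write $[P]$ for the point mass at this type. A level-0 law is then a model.

The value of a number is itself, and the value of a law is the mean value of its types. At level $k<D$, we set $\operatorname{val}[P]=f_k(\operatorname{val}P)$.

For a node $v$ and laws $P,Q$ at its level, write $P\preceq_vQ$ if $\mathbb E_PF\le\mathbb E_QF$ for every convex function $F$ of the values at the full leaves below $v$. Here $F$ need only be defined on the box of admissible values.

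**Lemma 2.** *Let $P,H,Q$ be level-0 laws with $\chi^2(H\|P)\le\nu$ and $\Delta=\operatorname{val}P-\operatorname{val}Q>0$. Suppose that, for all $N$ and $\mathcal E$, we have $H\preceq_vQ$ at every level-0 node and $P\preceq_vQ$ at every thin one. Then a non-adaptive estimator that is convex on the class and has cost at most $m^D/(2\nu)$ has error greater than $\Delta/4$.*

*Proof.* By Markov's inequality, with probability at least $1/2$ there are at most $1/\nu$ full nodes at level 0. Fix such a seed and let $F$ be the output. Put $e_P^2=\mathbb E_P(F-\operatorname{val}P)^2$, and define $e_Q$ likewise.

Consider the hybrid in which full level-0 nodes have law $H$ and thin ones have law $P$. Changing one node at a time gives $\mathbb E_{\rm hyb}F\le\mathbb E_QF$. The likelihood ratio of the hybrid with respect to the model $P$ has second moment at most $(1+\nu)^{1/\nu}\le\mathrm e$. By Cauchy–Schwarz,
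$$\operatorname{val}P-\sqrt{\mathrm e}\,e_P\le\mathbb E_{\rm hyb}F\le\operatorname{val}Q+e_Q.$$
Hence $\Delta^2\le(\mathrm e+1)(e_P^2+e_Q^2)$. Average over seeds and let $N\to\infty$, using (2). If the error is $\varepsilon$, we obtain $\Delta^2\le4(\mathrm e+1)\varepsilon^2$, and so $\varepsilon>\Delta/4$. ∎

We also need a quantitative form of Jensen's inequality.

**Lemma 3.** *Let $\Gamma$ be convex and let $\xi$ be a vector of independent fair signs. Let $\mathbf 1_A$ be the indicator of a set $A$ of at most $m$ coordinates. For $0\le h\le(3m)^{-1/2}$,*
$$\mathbb E\,\Gamma(z+\xi)\ge\tfrac12\big[\Gamma(z+h\mathbf 1_A)+\Gamma(z-h\mathbf 1_A)\big].$$

*Proof.* For empty $A$ this is Jensen's inequality. Otherwise let $\bar\xi$ be the mean of the signs in $A$, and let $s$ be its sign, with ties broken by a fair coin. By symmetry, $\mathbb E[\xi\mid s]=s\,\mathbb E|\bar\xi|\,\mathbf 1_A$. Hölder's inequality gives
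$$\mathbb E|\bar\xi|\ge(\mathbb E\bar\xi^2)^{3/2}(\mathbb E\bar\xi^4)^{-1/2}\ge(3|A|)^{-1/2}\ge h.$$
Apply Jensen's inequality conditionally on $s$, and note that the claimed right-hand side is nondecreasing in $h$. ∎

### C.3 Passing the Ordering Through the Levels

Multiply all values, including $\varepsilon$ and $w$, by $B=20D$. This changes only $c_D$ and $\varepsilon_D$. Now $|f_D|\le B$, $t_k=5(D+1-k)$ and $w\le1/2$.

For the rest of this appendix, each group of sibling leaves is also multiplied by a common fair sign, independently across groups. Lemma 2 still applies. In computing values, $f_{D-1}(\gamma)$ is replaced by its even part, which equals $(f_{D-1}(\gamma)+10)/2$ for $\gamma\ge0$.

Fix $m\ge1$, and put
$$h=\frac1{2\sqrt m},\qquad\theta=\frac1{2DB},\qquad J_k=[\,10(D-k)+5,\ 10D+6+2k\,].$$

**Lemma 4.** *For each $0\le k\le D$ there are level-$k$ laws $R_k(x),Q_k(x)$, indexed by $x\in[0,B]$, and a number $\eta_k\in(0,1/2]$ with $1/\eta_k\le C_D(\sqrt m+wm)$. They do not depend on $N$ or $\mathcal E$, and they satisfy the following.*

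*(a) Under $R_k(x)$, before signs are applied, the leaves of each sibling group share one value. It is either $x$ or a constant in $[0,B]$. The joint distribution of these choices does not depend on $x$.*

*(b) For $x\in J_k$, both laws have value $\ell_k(x)$. Here $\ell_D(x)=x$, and for $k<D$,*
$$\ell_k(x)=p_k\frac{x+10}2+(1-p_k)u_k,\qquad p_k=(1-\theta)^{D-k},$$
*with a constant $u_k\in[0,B]$.*

*(c) For $x\in J_k$, we have $R_k(x)\preceq_vQ_k(x)$ at every level-$k$ node, and $R_k(x+\eta_k)\preceq_vQ_k(x)$ at every thin one.*

*Proof.* For $k=D$, take $R_D(x)=Q_D(x)=\delta_x$ and $\eta_D=1/2$. Property (c) holds because a thin leaf is not observed. Now let $k<D$, and write $R,Q,\eta,\ell$ for the objects at level $k+1$.

*Step 1: a grid across the hinge.* The affine function $\ell$ has slope at least $1/4$. It equals $t_k$ at a point $x^*$ within distance 1 of $10(D-k)$. This is immediate for $k=D-1$. Otherwise it follows from $|\ell(x)-(x+10)/2|\le D\theta B=1/2$ on $[0,B]$. Put
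$$n=2+\lfloor8w/h\rfloor,\qquad x_i=x^*-4w+(i-1)h\quad(0\le i\le n+1),\qquad b=\max J_{k+1}.$$
Each $x_i$ is within distance 4 of $10(D-k)$. Hence $x_i\pm1\in J_{k+1}$ and $J_k\subset[x_n,b-2]$. Also $\ell(x_1)\le t_k-w$ and $\ell(x_n)\ge t_k+w$. Thus $\operatorname{val}[R(x)]$ is constant on $[x_0,x_1]$ and affine on $[x_n,b]$.

*Step 2: changes that preserve the value.* Let $q=h/(b-x_n)$. By (b) and Step 1, the source and target in each row below have equal values.

| Move | Source | Target | Weight |
|---|---|---|---|
| 1 | $[R(x_0)]$ | $[R(x_1)]$ | $1/h$ |
| 2, for $1\le i\le n$ | $[R(x_i)]$ | $[\frac12R(x_i-1)+\frac12R(x_i+1)]$ | $2/h$ each |
| 3, for $i=n,n+1$ | $[R(x_i)]$ | $[Q(x_i)]$ | $1/\eta$ each |
| 4 | $[R(x_{n+1})]$ | $(1-q)[R(x_n)]+q[R(b)]$ | $1/h$ |

The total weight is
$$\Lambda=(2n+2)/h+2/\eta\le12\sqrt m+64wm+2/\eta.$$
Let $R^\circ$ and $Q^\circ$ be the mixtures of the sources and of the targets, with these weights divided by $\Lambda$. Define
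$$R_k(x)=(1-\theta)[R(x)]+\theta R^\circ,\qquad Q_k(x)=(1-\theta)[R(x)]+\theta Q^\circ,\qquad\eta_k=\frac\theta{B\Lambda}.$$
Property (a) and the bounds on $\eta_k$ follow by induction. On $J_k$, the value of $[R(x)]$ is $(x+10)/2$ if $k=D-1$ and $\ell(x)$ otherwise. Since $\operatorname{val}R^\circ=\operatorname{val}Q^\circ\in[0,B]$, property (b) follows too.

*Step 3: the effect on a convex function.* Fix a level-$k$ node $v$ and a convex $F$. Let $\Gamma((z_c)_c)$ be the mean of $F$ when each child $c$ has law $R(z_c)$. By (a), $\Gamma$ is convex. Let $G(x,z)$ be its value when all thin children have parameter $x$ and all full children have parameter $z$. Put $g(x)=G(x,x)$.

Both $g$ and $G(\cdot,z)$ are nondecreasing on $[0,B]$. Indeed, after averaging over signs, $F$ is convex and even in the common value of each sibling group. For $k<D-1$, this makes $\Gamma$ nondecreasing in each argument. For $k=D-1$, it makes $g$ nondecreasing, while $G$ does not depend on its first argument.

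The *gain* of a move is the mean of $F$ under its target minus the mean under its source. All gains are nonnegative. For Move 1 this is monotonicity, and for Moves 2 and 4 it is Jensen's inequality. For Move 3, apply (c) to one child at a time. This proves the first part of (c).

*Step 4: thin nodes.* Suppose $v$ is thin, and define
$$s_i=g(x_{i+1})-g(x_i),\qquad\beta_i=G(x_i,x_{i+1})+G(x_i,x_{i-1})-2g(x_i),$$
$$\alpha_i^-=g(x_i)-G(x_{i-1},x_i),\qquad\alpha_i^+=G(x_{i+1},x_i)-g(x_i).$$
The gains are as follows.

1. Move 1 gains $s_0$.
2. Move 2 gains at least $\beta_i/2$ by Lemma 3, since $v$ has at most $m$ full children.
3. Move 3 gains at least $G(x_i+\eta,x_i)-g(x_i)$, by both parts of (c). By convexity, this is at least $(\eta/h)\alpha_i^-$.
4. Move 4 gains $q\,[g(b)-g(x_n)]-s_n$.

The definitions give
$$\beta_i=s_i-s_{i-1}-\alpha^-_{i+1}+\alpha^+_{i-1}.$$
Convexity gives $\alpha_i^+\ge\alpha_i^-$ for $2\le i\le n-1$, and monotonicity gives $\alpha_0^+,\alpha_1^+\ge0$. Summing,
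$$s_0+\sum_{i=1}^n\beta_i+\alpha_n^-+\alpha_{n+1}^-\ge s_n.$$
The weighted sum of the gains is therefore at least $(q/h)[g(b)-g(x_n)]\ge[g(b)-g(x_n)]/B$. Consequently,
$$\mathbb E_{Q_k(x)}F-\mathbb E_{R_k(x)}F\ge\eta_k[g(b)-g(x_n)].$$
For $x\in J_k$ we have $x+\eta_k\le b-1$. Since $g$ is convex and nondecreasing,
$$\mathbb E_{R_k(x+\eta_k)}F-\mathbb E_{R_k(x)}F\le g(x+\eta_k)-g(x)\le\eta_k[g(b)-g(b-1)]\le\eta_k[g(b)-g(x_n)].$$
This proves the second part of (c). ∎

### C.4 Completing the Proof

Write $J_0=[x,x+1]$. For $0<\eta\le\eta_0$, set
$$H=\tfrac12R_0(x)+\tfrac12R_0(x+1),\qquad Q=\tfrac12Q_0(x)+\tfrac12Q_0(x+1),$$
$$P=\tfrac{1-\eta}2R_0(x)+\tfrac{1+\eta}2R_0(x+1).$$
By (c), $H\preceq_vQ$ at every level-0 node. For convex $F$, the function $\phi(z)=\mathbb E_{R_0(z)}F$ is convex and nondecreasing, as in Step 3. At a thin node, therefore,
$$\mathbb E_QF\ge\tfrac12\phi(x)+\tfrac12\phi(x+1+\eta)\ge\mathbb E_HF+\tfrac\eta2[\phi(x+1)-\phi(x)]=\mathbb E_PF.$$
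Comparing mixture weights gives $\chi^2(H\|P)\le\eta^2/(1-\eta^2)\le2\eta^2$. Property (b) gives $\operatorname{val}P-\operatorname{val}Q\ge\eta/8$.

Take $\eta=32\varepsilon$ and $m=c/(\varepsilon(\varepsilon+w))$. Then $\sqrt m+wm\le(\sqrt c+c)/\varepsilon$, so $\eta\le\eta_0$ when $c$ is small in terms of $D$. Also $m\ge1$ when $\varepsilon_D$ is small. By Lemma 2, error at most $\varepsilon$ requires cost greater than $m^D/(4\eta^2)$, which is the stated bound. ∎

## Appendix D. Proof of Theorem 3 – An Adaptive Monotone Estimator

**Iterated medians.** Fix an odd integer $b=2r+1\ge5$, and put $\lambda=b\binom{2r}r4^{-r}$. Standard bounds on the central binomial coefficient give $\sqrt{b/2}\le\lambda\le\sqrt b$. In particular, $\lambda>3/2$.

Let $V\in[-1,1]$ have mean $\mu$, and let $U$ be independent and uniform on $[-4,4]$. Put $M_0=V+U$, and let $M_{s+1}$ be the median of $b$ independent copies of $M_s$. We claim that

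$$M_s\text{ has density at most }\lambda^s/8,\qquad\mathbb P(|M_s-\mu|>x)\le e^{-\lambda^sx/9}\quad(x\ge0).\tag{3}$$

Taking a median transforms tail probabilities by $\beta(p)=\mathbb P(\operatorname{Bin}(b,p)>r)$. Its derivative is $\beta'(p)=\lambda(4p(1-p))^r\le\lambda$, which gives the density bound.

The function $t\mapsto\beta(e^t)$ is the cumulative integral of a multiple of the log-concave function $e^{(r+1)t}(1-e^t)^r$, $t<0$. It is therefore log-concave. The tangent to its logarithm at $e^t=1/2$ gives $2\beta(p)\le(2p)^\lambda$.

Finally, $\mathbb P(M_0>\mu+x)$ equals $(4-x)/8$ on $[0,2]$, is at most $1/4$ on $[2,6]$, and vanishes beyond 6. It is thus at most $\frac12e^{-x/9}$. The lower tail obeys the same bound, and (3) follows by induction.

**The estimator.** For an integer $S\ge1$, put $L=9S\log b$ and $\rho_s=L\lambda^{-s}$. Then $\mathbb P(|M_s-\mu|>\rho_s)\le b^{-S}$.

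Draw independent $M_1,\dots,M_S$. Set $Z_0=0$ and
$$Z_s=\operatorname{median}\{Z_{s-1}-2\rho_{s-1},\ M_s,\ Z_{s-1}+2\rho_{s-1}\}.$$
Let $\mathcal M(V)$ be $Z_S$ clipped to $[-1,1]$. If $|M_s-\mu|\le\rho_s$ for all $s$, then $Z_s=M_s$ for all $s\ge1$. Hence
$$\|\mathcal M(V)-\mu\|_2\le\rho_S+2\sqrt{Sb^{-S}}\le2\rho_S.$$

Now replace every average in NMC by $\mathcal M$. That is, given $y^{(0:k-1)}$, let $X_k=\mathcal M(V_k)$, where
$$V_D=f_D(y^{(0:D)}),\qquad V_k=f_k\big(y^{(0:k)},X_{k+1}(y^{(0:k)})\big).$$
Each copy of $V_k$ uses a fresh $y^{(k)}$ and fresh randomness below it, all fixed by the seed.

Every operation is nondecreasing, so $X_0$ is monotone. By the Lipschitz property, each level adds at most $2\rho_S$ to the error. The total error is at most $2(D+1)\rho_S$. It remains to compute $X_0$ *exactly* with few evaluations.

**Partial evaluation.** Let $\tilde O$ hide factors $CS^C$, where $C$ depends only on $b$ and $D$. Put $\eta_j=\lambda^{-j}$ for $j<S$ and $\eta_S=0$. Call a random variable *cheap* if, for each $0\le j\le S$, its realized value can be computed with error surely at most $\eta_j$, at expected cost $\tilde O(b^j)$.

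**Lemma 5.** *If $V$ is cheap and $1\le s\le j\le S$, then $M_s$ can be computed with error surely at most $\eta_j$, at expected cost $\tilde O(b^j)$.*

*Proof.* View $M_s$ as a tree of medians with $b^s$ leaves, and proceed in rounds $i=0,\dots,j$. In round $i$, compute each surviving leaf to within $\eta_i$ and propagate the medians upward. If $i<j$, discard each node whose estimate differs from its parent's by more than $2\eta_i$, together with its subtree. Replace it by $+\infty$ or $-\infty$, according to the sign of the difference.

By induction, each estimate at a surviving node is within $\eta_i$ of its true value. A discarded node therefore lies strictly on the indicated side of its parent, and its replacement changes no surviving true median. The procedure is thus correct.

We next bound the probability that a given leaf survives round $i<j$. Condition on all the randomness in its copy of $V$. Its value $W=V+U$ still has density at most $1/8$. If the leaf survives, adjacent true values on its path differ by at most $4\eta_i$. All its ancestors then lie within $d=4S\lambda^{-i}$ of $W$.

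For $0\le t<s$, the node at height $t$ on this path has $2r$ siblings, which are independent copies of $M_t$. Survival implies the event $A_t$ that at most $r$ of them exceed $W+d$ and at most $r$ lie below $W-d$. Given $W$, these events are independent.

The event $A_t$ requires either an even split of the siblings about $W$, or a sibling within $d$ of $W$. By (3),
$$\mathbb P(A_t\mid W)\le\frac\lambda b+\frac{bd\lambda^t}4\le\frac\lambda b\,(1+b^2d\lambda^t).$$
Let $i'=\min\{i,s\}$ and $q=\max\{0,\ i'-\lceil\log_\lambda4S\rceil\}$. For $t<q$ we have $d\lambda^t\le\lambda^{t-q}$, so
$$\prod_{t<q}\mathbb P(A_t\mid W)\le e^{2b^2}(\lambda/b)^q=\tilde O\big((\lambda/b)^{i'}\big).$$

The event $|W-\mu|\le\rho_{s-1}+d$ has probability $\tilde O(\lambda^{-i'})$. Outside it, $A_{s-1}$ requires a sibling farther than $\rho_{s-1}$ from $\mu$, which has probability at most $b^{1-S}$. The conditional survival probability is therefore $\tilde O(b^{-i'})$.

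The cost of recomputing this copy of $V$ is determined by the randomness on which we conditioned. Round $i+1$ consequently has expected cost
$$b^s\cdot\tilde O(b^{-i'})\cdot\tilde O(b^{i+1})=\tilde O(b^{\max\{i,s\}}).$$
Round 0 costs $\tilde O(b^s)$. Summing over the rounds proves the lemma. ∎

If $V$ is cheap, then so is $\mathcal M(V)$. To see this, note that $|Z_S-Z_i|\le6L\lambda^{-i}$ surely, and that $Z_i$ is 1-Lipschitz in $(M_1,\dots,M_i)$ for the maximum norm. Given $j$, take
$$i=\min\{S,\ j+\lceil\log_\lambda7L\rceil\},$$
and compute $M_1,\dots,M_i$ to within $\eta_i$. If $i=S$, this gives $\mathcal M(V)$ exactly. Otherwise it gives $\mathcal M(V)$ to within $7L\lambda^{-i}\le\eta_j$. By Lemma 5, the cost is $\tilde O(b^i)=\tilde O(b^j)$.

Now $V_D$ costs one evaluation. If $X_{k+1}$ is cheap uniformly over histories, so is $V_k$, because $f_k$ is 1-Lipschitz. By induction, $X_0$ can be computed exactly at expected cost $\tilde O(b^S)$.

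Choose the least $S$ with $2(D+1)\rho_S\le\varepsilon$. The cost is then at most $\varepsilon^{-\log b/\log\lambda}$ times a polylogarithmic factor. Since $\log b/\log\lambda\le2+\log2/\log\lambda$, a sufficiently large $b$ gives the result. ∎

## Appendix E. Proof of Theorem 4 – A Single Nesting

We use Appendix C.2, without random signs. Lemma 2 applies because (2) holds for any Lipschitz $f_0$ on a compact interval.

Since $f_0$ is convex and not affine, there are $x$ and $d>0$ with $[x-2d,x+2d]\subset J$ and
$$K:=\tfrac12[f_0(x-d)+f_0(x+d)]-f_0(x)>0.$$
For an integer $n\ge2$, put $m=n^2/3$, $x_i=x+id/n$ and $q_i=(n-|i|)/n^2$. Define the laws
$$R=\sum_{|i|<n}q_i[\delta_{x_i}],\qquad R'=\sum_{|i|<n}q_i\big[\tfrac12\delta_{x_i-d}+\tfrac12\delta_{x_i+d}\big],$$
$$S_0=[\delta_x],\qquad S_1=\tfrac12[\delta_{x-d}]+\tfrac12[\delta_{x+d}].$$
The laws $R$ and $R'$ have equal values, and $R\preceq_vR'$ at every level-0 node by Jensen's inequality.

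At a thin node, let $g_i=F(x_i\mathbf 1)$. Lemma 3, rescaled by $d$, and summation by parts give
$$\mathbb E_{R'}F-\mathbb E_RF\ge\frac12\sum_{|i|<n}q_i(g_{i+1}+g_{i-1}-2g_i)=\frac{\mathbb E_{S_1}F-\mathbb E_{S_0}F}{n^2}.$$
With $\theta=1/(2n^2)$, take
$$H=\tfrac12R+\tfrac14S_0+\tfrac14S_1,\qquad Q=\tfrac12R'+\tfrac14S_0+\tfrac14S_1,\qquad P=H+\theta(S_1-S_0).$$
These satisfy the hypotheses of Lemma 2 with $\nu=12\theta^2$ and $\Delta=\theta K$. Choose $n=\lfloor\sqrt{K/(8\varepsilon)}\rfloor$, so that $\Delta/4\ge\varepsilon$. Error at most $\varepsilon$ then requires cost greater than $m/(24\theta^2)=n^6/18$, which is of order $\varepsilon^{-3}$. ∎
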